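# A CONVERSE TO THE PRINCIPLE OF UNBIASED RISK ESTIMATION

Claude

*Autonomous unpublished manuscript*

A convex family of linear filters is given in the sequence model of a linear inverse problem. We ask when its oracle can be mimicked, with leading constant tending to one, by any estimator at all. We prove that for every spectrum this forces an entropy condition, a local form of the known sufficient condition. For direct observations, and more generally when the filters differ on boundedly many octaves of the noise, the condition is also sufficient. Minimizing an unbiased risk estimate with trimmed weights then succeeds whenever any method does, and sharp minimax adaptation is equivalent to an exact oracle inequality. For power-law spectra the rule has this property for all convex families, provided the competing method has a logarithmically small remainder. We show that some such proviso is unavoidable. The results give the exact limits of sharp adaptation in the degree of ill-posedness and in the dimension.

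**1. Introduction.** Suppose that an element of a Hilbert space is observed through a known injective linear operator, in Gaussian white noise of level $\varepsilon$. In the singular basis of the operator, with singular values $b_i$, the data become

$$X_i=\theta_i+\sigma_i\xi_i,\qquad i=1,\dots,n,\tag{1}$$

where the $\xi_i$ are independent standard normal and $\sigma_i=\varepsilon/b_i$. The number $n$ is finite but arbitrary, and no constant below depends on it.

A filter $\lambda\in[0,1]^n$ defines the estimator $(\lambda_iX_i)$, whose quadratic risk is

$$R[\lambda,\theta]=\sum_i(1-\lambda_i)^2\theta_i^2+\sum_i\sigma_i^2\lambda_i^2.\tag{2}$$

Given a family $\Lambda$ of filters, one looks for an estimator such that, uniformly in $\theta$,

$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le(1+o(1))\min_{\lambda\in\Lambda}R[\lambda,\theta].\tag{3}$$

Here $\varepsilon\to0$, and $n$ and $\Lambda$ may depend on $\varepsilon$.

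Cavalier, Golubev, Picard and Tsybakov (2002) proved that minimizing an unbiased risk estimate gives (3) if $\rho^2\log(NS)\to0$. In their condition $N$ is the number of filters, $\rho^{-2}$ is their smallest effective dimension and $S$ measures the spread of their noise levels. They deduced that adaptation to anisotropic ellipsoids costs nothing asymptotically. This leaves three questions. Is a condition of this kind necessary? Can another method succeed where unbiased risk estimation fails? Is sharp minimax adaptation really weaker than the oracle inequality used to prove it?

We study these questions for convex families, that is, when the oracle may average filters. Put

$$D(\lambda)=\sum_i\sigma_i^2\lambda_i,$$

which is half of Mallows' penalty, and consider the inequality

$$\mathbf E_\theta\|\hat\theta-\theta\|^2\le(1+\delta)R[\lambda,\theta]+\delta D(\lambda),\qquad\lambda\in\Lambda,\ \theta\in\mathbb R^n.\tag{4}$$

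With $\delta\to0$ it follows from (3), and for the usual families it is equivalent to (3) (Remark 1).

Our main result is that (4), for any estimator and any spectrum, implies a local version of $\rho^2\log(NS)\to0$ for the uniform nets of $\Lambda$. For direct problems and a large class of inverse problems this gives a necessary and sufficient condition, and shows that one rule works whenever anything does. For power-law spectra we also construct convex families whose oracle can be mimicked, but not by unbiased risk estimation.

Oracle inequalities for (1) were also obtained by Cavalier and Tsybakov (2002), Cavalier and Golubev (2006), Golubev (2010) and Dalalyan and Salmon (2012), among others. The lower bounds known to us are of three kinds:

- Tsybakov (2003) and Bellec (2018) construct a least favorable family of a given size.
- Donoho and Johnstone (1994), Tsybakov (2000) and Golubev (2004) treat particular families or spectra.
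- Birgé and Massart (2007) show the failure of particular penalties.

The lower bound below applies to every convex family and every estimator.

**2. Main results.** The following is assumed throughout.

ASSUMPTION 1. The set $\Lambda\subset[0,1]^n$ is compact, and $v_0=\min_\Lambda D>0$.

Let $\lambda^0$ attain this minimum, and put $\Lambda_v=\{\lambda\in\Lambda:D(\lambda)\le v\}$ for $v\ge v_0$. A *band* is a nonempty set $B=\{i:s_B/2<\sigma_i^2\le s_B\}$, where $s_B$ is an integer power of 2.

For $0<\alpha\le1$, let $N(v,B,\alpha)$ be the largest number of filters in $\Lambda_v$ any two of which differ by more than $\alpha$ at some coordinate of $B$. Define

$$H_B(v,\alpha)=\frac{s_B}{v}\log\Big(N(v,B,\alpha)\frac v{v_0}\Big)\quad\text{if }N(v,B,\alpha)\ge2,$$

and $H_B(v,\alpha)=0$ otherwise. The ratios $s_B/v$ and $v/v_0$ play the roles of $\rho^2$ and $S$. Set

$$H(\alpha)=\sup_{v\ge v_0}\max_BH_B(v,\alpha),\qquad\bar H(\alpha)=\sup_{v\ge v_0}\sum_BH_B(v,\alpha).$$

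The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

THEOREM 1. *Let $\Lambda$ be convex and $\delta>0$. Suppose that some estimator satisfies* (4) *for all pairs $(\lambda,\theta)$ such that $\theta$ vanishes wherever $\lambda$ does. Then, for every $0<\alpha\le1$,*

$$\min\{1,H(\alpha)\}\le C\alpha^{-2}\delta^{1/8}.$$

For the opposite direction we use the unbiased estimate of $R[\lambda,\theta]-\|\theta\|^2$,

$$U[\lambda,X]=\sum_i(\lambda_i^2-2\lambda_i)(X_i^2-\sigma_i^2)+\sum_i\sigma_i^2\lambda_i^2.$$

For $0\le\eta\le1/2$ put

$$\varphi(x)=\frac{(x-\eta)_+}{1-\eta},\qquad\psi(x)=\min\Big\{1,\frac{\varphi(x)}{1-\eta}\Big\}.$$

These maps act coordinatewise and move each weight by $O(\eta)$. Define

$$\lambda^*\in\arg\min_{\lambda\in\Lambda}\big\{U[\varphi(\lambda),X]+\eta D(\lambda)\big\},\qquad\theta_i^*=\psi(\lambda_i^*)X_i.\tag{5}$$

For $\eta=0$ this is the classical rule.

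THEOREM 2. *There is an absolute constant $\eta_0>0$ such that, if $0<\eta\le\eta_0$ and $\bar H(\eta^3)\le\eta^3$, then $\theta^*$ satisfies* (4) *with $\delta=C\eta$. Convexity is not needed.*

If there are $J$ bands, then $\bar H\le JH$. The two theorems therefore give the following comparison, whose exponents we have not optimized.

COROLLARY 1. *Let $\Lambda$ be convex. If some estimator satisfies* (4) *and $J^8\delta\le c$, then $\theta^*$, with $\eta$ a suitable multiple of $(J^8\delta)^{1/72}$, satisfies* (4) *with $C(J^8\delta)^{1/72}$ in place of $\delta$.*

For direct observations $J=1$. If $\sigma_i\asymp\varepsilon i^\beta$ and $n$ is at most a power of $1/\varepsilon$, then $J=O(\log(1/\varepsilon))$. In that case (5) is asymptotically exact as soon as any estimator achieves $\delta=o(\log^{-8}(1/\varepsilon))$. The logarithm disappears under the next assumption.

ASSUMPTION 2. For all $\alpha,\kappa>0$ there is a number $K$, independent of $\varepsilon$, with the following property. For each $v$, after at most $K$ bands are removed, the sum of $\sigma_i^2$ over the remaining bands with $N(v,B,\alpha)\ge2$ is at most $\kappa v$.

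This holds for every family if $\max\sigma_i/\min\sigma_i$ is bounded. It also holds if $\sigma_i\asymp\varepsilon i^\beta$ with $\beta>0$ and the filters are small beyond their own bandwidth, in the sense that $\lambda_i>\alpha$ implies $\varepsilon^2i^{2\beta+1}\le K_\alpha D(\lambda)$. Indeed, only indices below $i_1=(K_\alpha v/\varepsilon^2)^{1/(2\beta+1)}$ then matter. Those below a small multiple of $i_1$ have small total variance, and the others meet boundedly many bands.

COROLLARY 2. *Let $\Lambda$ be convex and let Assumption* 2 *hold. The following are equivalent as $\varepsilon\to0$.*

(a) *Some estimator satisfies* (4) *with $\delta\to0$.*

(b) *$H(\alpha)\to0$ for every $\alpha$.*

(c) *The estimator* (5) *satisfies* (4) *with $\delta\to0$, if $\eta\to0$ slowly enough.*

In ill-posed problems Assumption 2 cannot simply be dropped.

THEOREM 3. *Let $\sigma_i=\varepsilon i^\beta$ with $\beta>0$. There are convex families, with $D(\lambda)\le3R[\lambda,\theta]$ for all $\lambda$ and $\theta$, for which some estimator satisfies* (3), *while*

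$$\liminf_{\varepsilon\to0}\ \inf_{0\le\eta\le1/2}\ \sup_\theta\frac{\mathbf E_\theta\|\theta^*-\theta\|^2}{\min_\Lambda R[\lambda,\theta]}\ge\frac{49}{45}.$$

In these families the accurate coordinates reveal which weights to use on the noisy ones, and the criterion $U$ gives that information too little weight. We do not obtain a necessary and sufficient condition for families spread over unboundedly many bands.

REMARK 1. Inequality (4) with $\delta\to0$ gives (3) whenever the oracle filter satisfies $D(\lambda)\le CR[\lambda,\theta]$. This is so if $\sum\sigma_i^2\lambda_i\le C\sum\sigma_i^2\lambda_i^2$ on $\Lambda$. It is also so, with $C=1$, if $\Lambda$ is stable under the maps $\varphi$, as the monotone filters are. In that case the derivative of $R[\varphi(\lambda),\theta]$ at $\eta=0$ is nonnegative at the oracle, which gives $\sum\sigma_i^2\lambda_i(1-\lambda_i)\le\sum(1-\lambda_i)^2\theta_i^2$.

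REMARK 2. Convexity and trimming are both needed, even for $\sigma_i\equiv\varepsilon$. For convexity, take the projections on $e^{ck}$ disjoint sets $S$ of size $k\to\infty$, with $c$ small. By $\chi^2$ tail bounds, keeping the sets with $\sum_SX_i^2>2k\varepsilon^2$ gives (3), although $H(1/2)\ge c$.

For trimming, let $k$ weights equal 1 and let $k^2$ others vary freely in $[0,k^{-1/2}]$. Then (b) holds. At $\theta=0$, however, the untrimmed rule sets a fixed proportion of the free weights to $k^{-1/2}$ and loses a constant factor.

REMARK 3. Theorem 2 follows the line of Shibata (1981), Li (1987), Kneip (1994) and Cavalier, Golubev, Picard and Tsybakov (2002). Entropy conditions on sets of filters appear in Beran and Dümbgen (1998). Corollary 2 is an analogue of the equivalence between learnability and uniform convergence for independent samples [Alon, Ben-David, Cesa-Bianchi and Haussler (1997)]. Theorem 3 is similar in spirit to the counterexamples of Shalev-Shwartz, Shamir, Srebro and Sridharan (2010).

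**3. Examples.** In both examples the criterion becomes elementary.

EXAMPLE 1 (Averages of projection estimators). Let $\sigma_i\equiv\varepsilon$. Let $\mathcal F$ be any collection of nonempty sets of coordinates, and $\Lambda$ the convex hull of their indicators. Write $M(k)$ for the number of sets in $\mathcal F$ of size at most $k$.

PROPOSITION 1. *Statements* (a) *and* (c) *hold if and only if*

$$\tau:=\max_{k:\,M(k)\ge1}\frac{\log M(k)}k\to0.$$

Thus the classical condition of subexponentially many models is necessary.

PROOF. Distinct indicators differ by 1, so $\tau\le H(1/2)$.

Conversely, fix $\alpha$ and put $K=4v/(\alpha\varepsilon^2)$. In a mixture from $\Lambda_v$, the sets larger than $K$ have total weight at most $\alpha/4$. If $M(K)=1$, it follows that $N(v,B,\alpha)=1$. Otherwise $K\ge\tau^{-1}\log2$, so $\log(v/v_0)\le\log K=o(K)$.

Dropping the large sets turns $\alpha$-separated filters into $\alpha/2$-separated points of the convex hull of 0 and $M(K)$ indicators. By Maurey's sampling argument, each point of this hull is within squared distance $K/r$ of an average of $r$ generators.

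Apply Lemma 1 below with $\alpha/2$, so that $k=16K/(r\alpha^2)$, and take $r$ large. For $S\in\mathcal S$ we have $(\alpha/4)\|g_S\|^2\le\max_F\|g_{S\cap F}\|^2$, where $F\in\mathcal F$ and $|F|\le K$. There are at most $M(K)(eK/k)^k$ such intersections, so the expected maximum is at most $C(\log M(K)+k\log(eK/k))$. Hence

$$\log N(v,B,\alpha)\le C_\alpha K(r\tau+r^{-1}\log r).$$

Letting $\tau\to0$ and then $r\to\infty$ gives (b). □

EXAMPLE 2 (Monotone filters, arbitrary ill-posedness). Let $\sigma_i$ be any nondecreasing sequence, and put $\Sigma_k=\sum_{i\le k}\sigma_i^2$. Let $\Lambda$ consist of all nonincreasing filters whose first $k_0$ weights equal 1, where $1\le k_0<n$.

PROPOSITION 2. *Some estimator satisfies* (3) *if and only if*

$$\tau:=\max_{k_0<k\le n}\frac{\sigma_k^2}{\Sigma_k}\log\frac{2\Sigma_k}{\Sigma_{k_0}}\to0,$$

*and then* (5) *does so if $\eta\to0$ slowly enough.*

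PROOF. Taking $v=\Sigma_k$ and the band of $k$ shows that $\tau\le H(1/2)$.

Conversely, let $K$ be the last index at which some filter in $\Lambda_v$ exceeds $\alpha$, where $\alpha<1$. Then $\Sigma_K\le v/\alpha$, and we may assume $K>k_0$. With $n_B=|B\cap[1,K]|$, monotonicity gives $\log N(v,B,\alpha)\le\alpha^{-1}\log(1+n_B)\le\alpha^{-1}\sqrt{n_B}$. The bands with $n_B>0$ satisfy $\sum s_B\le4\sigma_K^2$ and $\sum s_Bn_B\le2\Sigma_K$. By the Cauchy–Schwarz inequality,

$$v\sum_BH_B(v,\alpha)\le\frac{\sqrt{8\sigma_K^2\Sigma_K}}\alpha+4\sigma_K^2\Big(\log\frac{\Sigma_K}{\Sigma_{k_0}}+\frac v{\Sigma_K}\Big)\le C\alpha^{-2}(\sqrt\tau+\tau)v.$$

Now use Theorem 2 and Remark 1. □

For $\sigma_k=\varepsilon\exp(k^\gamma)$, with $k_0\to\infty$ and $n\ge2k_0$, the condition holds exactly when $\gamma<1/2$. The boundary thus lies well beyond power growth, and no estimator can cross it.

**4. Preliminary lemmas.** We write $g$ and $z$ for independent standard normal vectors, $g_S$ for $g$ with its coordinates outside $S$ set to zero, and $\operatorname{Ent}$ for Shannon entropy.

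LEMMA 1. *Let $\mathcal K\subset[0,1]^B$, and suppose that every point of $\mathcal K$ is within squared Euclidean distance $\rho$ of one of $N_2$ points of $\mathcal K$. Put $k=4\rho/\alpha^2$. Let $\mathcal S$ consist of the sets $S$ with $|S|\le k$ on which some point of $\mathcal K$ exceeds $\alpha/2$ everywhere. If $N$ points of $\mathcal K$ are at mutual uniform distance greater than $\alpha$, then*

$$\log N\le\log N_2+2\,\mathbf E\max_{S\in\mathcal S}\|g_S\|^2+k\log(8/\alpha).$$

PROOF. Given $\lambda\in\mathcal K$, choose a center $\lambda'$ within squared distance $\rho$. The sets $\{i:\lambda_i-\lambda_i'>\alpha/2\}$ and $\{i:\lambda_i'-\lambda_i>\alpha/2\}$ belong to $\mathcal S$ and have at most $k$ elements together. Record $\lambda'$, these two sets, and the values $\lfloor\lambda_i/\alpha\rfloor$ on them. Points with the same record differ by at most $\alpha$. Hence $N\le N_2|\mathcal S|^2(2/\alpha)^k$.

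For independent standard logistic variables $\gamma_i$, an inequality of Barvinok and Samorodnitsky (2007) states that

$$\log|\mathcal S|\le\mathbf E\max_{S\in\mathcal S}\sum_{i\in S}\gamma_i.$$

It follows by induction on the coordinates from Jensen's inequality and the identity $\mathbf E\max(a,b+\gamma_i)=\log(e^a+e^b)$.

Next, $\mathbf P(g_1^2\le x)^2\le\mathbf P(g_1^2+g_2^2\le2x)=1-e^{-x}$, so $\mathbf P(g_1^2>x)\ge e^{-x}/2$. Since $\mathbf P(\gamma_i>x)\le e^{-x}$, we can couple the variables so that $\gamma_i\le g_i^2+\log2$. This proves the lemma. □

The next lemma says that a signal made of a few coordinates of a noise vector is almost impossible to estimate, however large the selected coordinates are.

LEMMA 2. *Let $S=S(g)$ be any set with $|S|\le k$, and put $u=g_S/\sqrt8$. Then*

$$\mathbf E\big\|\mathbf E[u\mid u+z]\big\|^2\le4k.$$

PROOF. The function $F(t)=\mathbf E\|\mathbf E[u\mid\sqrt t\,u+z]\|^2$ is nondecreasing. By Guo, Shamai and Verdú (2005), the mutual information between $u$ and $\sqrt t\,u+z$ has derivative $(\mathbf E\|u\|^2-F(t))/2$. So the Kullback–Leibler divergence of the law of $\sqrt t\,u+z$ from that of $z$ equals $\frac12\int_0^tF$. Taking $t=2$ and $Y=g_S/2+z$, we get $F(1)\le2\,\mathbf E\log L(Y)$, where

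$$L(Y)=\mathbf E'\exp\big(\langle w,Y\rangle-\|w\|^2/2\big)$$

and $\mathbf E'$ integrates an independent copy $(w,S')$ of $(g_S/2,S)$.

Condition on $g$ and $z_S$. The factors with $i\notin S$ integrate to one. For $i\in S\cap S'$ we have $w_iY_i-w_i^2/2\le Y_i^2/2\le g_i^2/4+z_i^2$. Therefore

$$\mathbf E[L(Y)\mid g,z_S]\le e^{\|z_S\|^2}\,\mathbf E'e^{\|g_{S'}\|^2/4}.$$

Now $S$ is independent of $z$, and $S'$ is independent of $g$. Two applications of Jensen's inequality give $\mathbf E\log L(Y)\le k+(k/2)\log2\le2k$. □

The following bounds are of the type used by Russo and Zou (2016). Put $\zeta_i=\sigma_i\xi_i$.

LEMMA 3. *For each band let $W_B$ be a random variable with finitely many values, possibly depending on $\xi$, and put $\mathcal E=\sum_Bs_B\operatorname{Ent}(W_B)$. Let $a$ be a random vector whose restriction to each $B$ is a function of $W_B$. For $0<\eta\le1/4$,*

$$\Big|\mathbf E\sum a_i\zeta_i\Big|\le\frac{\mathcal E}\eta+\eta\,\mathbf E\|a\|^2.$$

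*If all $|a_i|\le1$, then also*

$$\Big|\mathbf E\sum a_i(\zeta_i^2-\sigma_i^2)\Big|\le\frac{\mathcal E}\eta+2\eta\,\mathbf E\sum\sigma_i^2a_i^2.$$

PROOF. Suppose that $W$ has probabilities $p(w)$ and that $\mathbf Ee^{F_w}\le1$ for each $w$. Then $\mathbf E[p(W)e^{F_W}]\le1$, so $\mathbf EF_W\le\operatorname{Ent}(W)$. Apply this in each band to $\pm\eta/s_B$ times the sum in question, minus the logarithm of its exponential moment. Use $\log\mathbf Ee^{x\xi_i}=x^2/2$, and $\log\mathbf Ee^{x(\xi_i^2-1)}\le2x^2$ for $|x|\le1/4$. Then sum over the bands. □

For the rest of this section assume the hypotheses of Theorem 1. Fix $v\ge v_0$ and a band $B$, and put $s=s_B$ and $m=v/s$.

For a random filter $\lambda$ with finitely many values in $\Lambda$, write $\mu=\mathbf E\lambda$ and $\Delta=\lambda-\mu$. Since $\mathbf E\Delta_i^2\le\mu_i(1-\mu_i)$,

$$\sum_i\sigma_i^2\,\mathbf E\Delta_i^2/(1-\mu_i)\le D(\mu).\tag{6}$$

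For $0\le\tau<1$ the filter $\mu+\tau\Delta$ lies in $\Lambda$ and has the same support as $\mu$. Let $\theta$ be any random signal with support in that of $\mu$, jointly distributed with $\lambda$. Its Bayes risk $\mathcal B=\mathbf E\|\theta-\mathbf E[\theta\mid X]\|^2$ then satisfies

$$\mathcal B\le(1+\delta)\,\mathbf ER[\mu+\tau\Delta,\theta]+\delta D(\mu).\tag{7}$$

Our priors perturb the Gaussian prior of Pinsker (1980). Let $\theta^\mu$ have independent $\mathcal N(0,\sigma_i^2\mu_i/(1-\mu_i))$ coordinates. Its Bayes estimator is $(\mu_iX_i)$ and its Bayes risk is $D(\mu)$. If $\theta^\mu$ is independent of $\lambda$, expanding (2) and using (6) gives

$$\mathbf ER[\mu+\tau\Delta,\theta^\mu]=D(\mu)+\tau^2\sum_i\frac{\sigma_i^2\,\mathbf E\Delta_i^2}{1-\mu_i}\le(1+\tau^2)D(\mu).\tag{8}$$

A coordinate with $\mu_i=1$ has $\Delta_i=0$. We give it an independent normal prior with variance tending to infinity. It then contributes $\sigma_i^2$ to each of $\mathcal B$, $R$ and $D$, and is omitted from all other sums. For the other coordinates put $Y_i=X_i\sqrt{1-\mu_i}/\sigma_i$.

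LEMMA 4. *Let $\delta\le c$, and let $\mathcal P\subset\Lambda_v$ satisfy $\sum_{i\in B}(\lambda_i-\lambda_i')^2>\delta^{1/4}m$ for all distinct $\lambda,\lambda'\in\mathcal P$. Then $\log|\mathcal P|\le C\delta^{1/8}m$.*

PROOF. We show that an observation carrying very little information about a random filter must still reduce its variance, and then apply this to an extremal law.

Let $\lambda$ have law $\nu$ on $\mathcal P$. Put $Q(\nu)=\sum_B\mathbf E\Delta_i^2$ and $q=Q(\nu)/m$. Then $q\le2$, because $\sum_B\mu_i\le2m$. Suppose first that $q\ge\delta^{1/4}/20$, and put $t=8\sqrt\delta/q$. For small $\delta$ we have $t\le1/2$, and $t^2/q$ is as small as we wish.

Given $\lambda$, let the $\theta_i$ be independent centered normal. On $B$ their variances are $\sigma_i^2(\mu_i+t\Delta_i)/(1-\mu_i)$, and elsewhere they are those of $\theta^\mu$. Relative to (8), a coordinate of $B$ adds to the expected risk the amount

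$$t\sigma_i^2\,\mathbf E\frac{\Delta_i(1-\mu_i-\tau\Delta_i)^2}{1-\mu_i}\le-t\tau\sigma_i^2\,\mathbf E\Delta_i^2,$$

since $\mathbf E\Delta_i=0$ and $\Delta_i\le1-\mu_i$. With $\tau=tq/4$ this gives

$$\mathbf ER[\mu+\tau\Delta,\theta]\le D(\mu)+v(\tau^2-t\tau q/2)=D(\mu)-vt^2q^2/16.$$

For $i\in B$, given $\lambda$, the variable $Y_i$ is $\mathcal N(0,1+t\Delta_i)$. Moreover,

$$\mathbf E[\theta_i\mid X]=\mu_iX_i+t(1-\mu_i)a_iX_i,\qquad a_i=\mathbf E\Big[\frac{\Delta_i}{1+t\Delta_i}\Bigm|Y\Big].$$

The estimator $(\mu_iX_i)$ has average risk $D(\mu)$. Hence $\mathcal B\ge D(\mu)-t^2s\sum_B\mathbf EY_i^2a_i^2$. Since $2\delta=t^2q^2/32$, inequality (7) yields

$$\sum_B\mathbf EY_i^2a_i^2\ge mq^2/32.$$

Put $e_i=\mathbf E[\Delta_i\mid Y]$ and $G=\sum_B\mathbf Ee_i^2$. We have $a_i^2\le2e_i^2+8t^2\,\mathbf E[\Delta_i^2\mid Y]$. For any $K>0$,

$$\mathbf EY_i^2e_i^2\le K\,\mathbf Ee_i^2+K^{-2}\,\mathbf EY_i^6\Delta_i^2.$$

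Thus $mq^2/32\le2KG+C(t^2+K^{-2})qm$. Taking $K$ to be a large multiple of $q^{-1/2}$ gives $G\ge cmq^{5/2}$. On the other hand, the mutual information between $\lambda$ and $Y$ satisfies

$$I\le\tfrac12\sum_B\mathbf E\big[t\Delta_i-\log(1+t\Delta_i)\big]\le t^2qm/2=32\delta m/q.$$

Consequently, with an absolute constant $C_1$,

$$q\ge\delta^{1/4}/20\quad\text{implies}\quad G>0\ \text{ and }\ I\le C_1\delta^{1/8}G.\tag{9}$$

Now put $\kappa=2C_1\delta^{1/8}$ and choose $\nu$ to maximize $\operatorname{Ent}(\nu)-\kappa Q(\nu)$. This is a variant of the entropy decrement argument of Raghavendra and Tan (2012). Passing from $\nu$ to the posterior given $Y$ lowers the entropy by $I$ and lowers $Q$ by $G$, on average. Maximality therefore forces $\kappa G\le I$. By (9), we must have $q<\delta^{1/4}/20$.

Two independent draws from $\nu$ have mean squared distance $2qm$ on $B$, so they coincide with probability greater than $0.9$. Hence $\nu$ has an atom of mass greater than $0.9$. If $|\mathcal P|\ge2$, it follows that

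$$\operatorname{Ent}(\nu)\le0.33+0.1\log|\mathcal P|\le0.6\log|\mathcal P|.$$

Comparison with the uniform law gives $\operatorname{Ent}(\nu)\ge\log|\mathcal P|-2\kappa m$. Thus $\log|\mathcal P|\le5\kappa m$. □

LEMMA 5. *Let $\lambda$ be a random filter as above, with $D(\mu)\le sd$. Let $u$ be a square integrable random vector supported on $B$, such that $u_i\ne0$ implies $\Delta_i\ge\alpha/4$. Put $b=\mathbf E\|u\|^2$ and $G=\mathbf E\|\mathbf E[u\mid u+z]\|^2$. Then*

$$\min(b,d)\le16\alpha^{-1}\sqrt{d(G+3\delta d)}.$$

PROOF. Take $\theta_i=\theta_i^\mu+\sigma_iu_i/\sqrt{1-\mu_i}$, with $\theta^\mu$ independent of $(\lambda,u)$. Then $Y=u+z$, and

$$\mathcal B=D(\mu)+\sum_i\sigma_i^2(1-\mu_i)\,\mathbf E\big(u_i-\mathbf E[u_i\mid Y]\big)^2\ge A-sG,$$

where $A=D(\mu)+\sum\sigma_i^2(1-\mu_i)\,\mathbf Eu_i^2\le s(d+b)$.

Where $u_i\ne0$ we have $(1-\mu_i-\tau\Delta_i)^2/(1-\mu_i)\le1-\mu_i-\tau\alpha/4$. With $\tau=(\alpha/16)\min(1,b/d)$, formula (8) gives

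$$\mathbf ER[\mu+\tau\Delta,\theta]\le A+\tau^2sd-\tau\alpha sb/8\le A-\tau\alpha sb/16.$$

By (7), $\alpha^2b\min(1,b/d)\le256\,(G+\delta(2d+b))$. If $b\le d$, this gives the claim directly. If $b>d$, divide by $b$ to get $\alpha^2\le256\,(G/d+3\delta)$, which is again the claim. □

**5. Proof of the theorems.**

PROOF OF THEOREM 1. Put $h=\alpha^{-2}\delta^{1/8}$. We may assume that $h$, and hence $\delta$, is below a small absolute constant. Fix $v$ and $B$ with $N=N(v,B,\alpha)\ge2$. We must show that $\log N\le Chm$ and $\log(v/v_0)\le Chm$.

*The bound on $\log N$.* Apply Lemma 1 to the restriction of $\Lambda_v$ to $B$, with $\rho=\delta^{1/4}m$. Then $k=4\alpha^2h^2m$, and Lemma 4 applied to a maximal separated set gives $\log N_2\le Chm$.

Let $S=S(g)$ maximize $\|g_S\|$ over $\mathcal S$. Let $\lambda\in\Lambda_v$ be a filter, depending only on $S$, that exceeds $\alpha/2$ on $S$. With $\mu=\mathbf E\lambda$, the nonrandom set $T=\{i\in B:\mu_i>\alpha/4\}$ has at most $8m/\alpha$ elements. By the Cauchy–Schwarz inequality,

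$$\mathbf E\|g_{S\cap T}\|^2\le\sqrt{3k|T|}\le Chm.$$

For $u=g_{S\setminus T}/\sqrt8$, Lemma 2 gives $G\le4k$. Lemma 5 with $d=m$ then gives $\min(b,m)\le Chm$. Since $h$ is small, $b\le Chm$. Thus $\mathbf E\|g_S\|^2\le Chm$, and Lemma 1 yields $\log N\le Chm$.

*A lower bound on $m$.* Since $N\ge2$, there are $\lambda',\lambda''\in\Lambda_v$ and $j\in B$ with $\lambda'_j-\lambda''_j>\alpha$. In particular $m>\alpha/2$. Put $\mu=(\lambda'+\lambda'')/2$ and $\theta_i=\sigma_ig_i\sqrt{\mu_i/(1-\mu_i)}$, so that $\mathcal B=D(\mu)$. Let $\lambda=\lambda'$ if $|g_j|$ exceeds its median, and $\lambda=\lambda''$ otherwise. Then

$$R[\mu+\tau\Delta,\theta]=R[\mu,\theta]-2\tau\sum_i\sigma_i^2\mu_i\Delta_i(g_i^2-1)+\tau^2\sum_i\Delta_i^2(\theta_i^2+\sigma_i^2).$$

In the first sum only the term $i=j$ has nonzero mean, and $\Delta_i^2$ is not random. By (6), the expectation is at most $D(\mu)-c\tau s\alpha^2+\tau^2v$, where we may take $c<1$. With $\tau=c\alpha^2/(2m)<1$, inequality (7) gives

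$$1/m\le C\alpha^{-2}\sqrt\delta.\tag{10}$$

*The bound on $\log(v/v_0)$.* Put $p=v_0/v$ and $\ell=\log(1/p)$. If $p\ge\alpha/(16m)$, then $\ell\le4\sqrt{m/\alpha}\le Chm$ by (10).

Otherwise $p<1/8$. With probability $p$, let $\lambda=\lambda'$ and let $u$ have the single nonzero coordinate $u_j=\sqrt{\ell/2}$. With probability $1-p$, let $\lambda=\lambda^0$ and $u=0$. Then $D(\mu)\le2pms$ and $\mu_j\le4pm<\alpha/4$. So Lemma 5 applies with $d=2pm$ and $b=p\ell/2$.

Let $f_1$ and $f_0$ be the densities of $u_j+z_j$ in the two cases. Then

$$G=\frac\ell2\int\frac{p^2f_1^2}{pf_1+(1-p)f_0}\le\ell p^2e^{\ell/2}\le p.$$

Lemma 5 and (10) give $\min(\ell/m,4)\le C\alpha^{-1}\sqrt{1/m+\delta}\le Ch$. Hence $\ell\le Chm$. □

PROOF OF THEOREM 2. Put $\alpha=\eta^3$, $w=\varphi(\lambda^*)$ and

$$\Gamma=\mathbf E_\theta\big(R[w,\theta]+\eta D(\lambda^*)\big).$$

*Discretization.* Let $v_l=2^lv_0$ and $N_{lB}=N(v_l,B,\alpha)$ for $l\ge0$. For each $l$ and $B$ choose a maximal subset of $\Lambda_{v_l}$ that contains $\lambda^0$ and is $\alpha$-separated on $B$. Let $l^*$ be the least $l$ with $D(\lambda^*)\le v_l$. Let $W_B$ be the restriction to $B$ of a member of the net for $(l^*,B)$ that is within $\alpha$ of $\lambda^*$ on $B$.

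Give mass 1 to the restriction of $\lambda^0$. For every $l$ with $N_{lB}\ge2$, add mass $4^{-l}/N_{lB}$ to each member of the corresponding net. Gibbs' inequality for this measure gives

$$\operatorname{Ent}(W_B)\le\mathbf E\big[\mathbf 1\{N_{l^*B}\ge2\}\log(4^{l^*}N_{l^*B})\big]+\sum_l4^{-l}\mathbf 1\{N_{lB}\ge2\}.$$

Multiply by $s_B$ and sum over the bands. Since $v_{l^*}\le2D(\lambda^*)$,

$$\mathcal E\le\bar H(\alpha)\big(2\,\mathbf Ev_{l^*}+3v_0\big)\le7\eta^2\Gamma.$$

Define $\bar\lambda=\min(1,W_B+\alpha)$ on each $B$, so that $\lambda^*\le\bar\lambda\le\lambda^*+2\alpha$. Put $\bar w=\varphi(\bar\lambda)$ and $S=\{i:\bar\lambda_i>\eta\}$. Then $0\le\bar w-w\le4\alpha$, and both vanish outside $S$. On $S$ we have $\lambda_i^*\ge\eta/2$. Using Lemma 3 for the second bound, we obtain

$$\mathbf E\sum_S\sigma_i^2\le\frac{2\Gamma}{\eta^2},\qquad\mathbf E\|\zeta_S\|^2\le\frac{C\Gamma}{\eta^2},\qquad\mathbf ER[\bar w,\theta]\le(1+C\eta)\Gamma.\tag{11}$$

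*The criterion.* We have $U[w,X]+\|\theta\|^2+2\langle\theta,\zeta\rangle=R[w,\theta]+Z(w)$, where

$$Z(w)=2\sum(1-w_i)^2\theta_i\zeta_i-\sum(2w_i-w_i^2)(\zeta_i^2-\sigma_i^2).$$

At a nonrandom filter $Z$ has mean zero. Hence (5) implies, for every $\lambda\in\Lambda$,

$$\Gamma+\mathbf EZ(w)\le R[\varphi(\lambda),\theta]+\eta D(\lambda)\le(1-\eta)^{-2}R[\lambda,\theta]+\eta D(\lambda).\tag{12}$$

By Lemma 3, $|\mathbf EZ(\bar w)|\le C\eta\Gamma$. Also

$$|Z(w)-Z(\bar w)|\le C\alpha\sum_S\big((1-w_i)|\theta_i\zeta_i|+\zeta_i^2+\sigma_i^2\big).$$

By (11) and the Cauchy–Schwarz inequality, this has mean at most $C\eta\Gamma$. So the left side of (12) is at least $(1-C\eta)\Gamma$.

*The loss.* Put $y=\psi(\lambda^*)$ and $\bar y=\psi(\bar\lambda)$. The difference $\bar y_i-y_i$ lies in $[0,8\alpha]$, and it vanishes unless $i\in S$ and $1-w_i>\eta$. Thus

$$\mathbf E\|(\bar y-y)X\|^2\le C\alpha^2\eta^{-2}\Gamma=C\eta^4\Gamma.$$

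Finally,

$$\|\bar yX-\theta\|^2=R[\bar y,\theta]-2\sum\bar y_i(1-\bar y_i)\theta_i\zeta_i+\sum\bar y_i^2(\zeta_i^2-\sigma_i^2),$$

and $R[\bar y,\theta]\le(1-\eta)^{-2}R[\bar w,\theta]$. Lemma 3 and (11) bound the mean of this loss by $(1+C\eta)\Gamma$. Therefore $\mathbf E_\theta\|\theta^*-\theta\|^2\le(1+C\eta)\Gamma$, and (12) completes the proof. □

PROOF OF COROLLARY 2. Theorem 1 shows that (a) implies (b), and (c) trivially implies (a).

Assume (b). The $s_B$ are distinct powers of 2, so the terms containing $\log(v/v_0)$ contribute at most $2H(\alpha)$ to $\bar H(\alpha)$. Also $s_B\log N(v,B,\alpha)\le2\log(2/\alpha)\sum_B\sigma_i^2$. Assumption 2 therefore gives

$$\bar H(\alpha)\le(K+2)H(\alpha)+2\kappa\log(2/\alpha).$$

Hence $\bar H(\alpha)\to0$ for each $\alpha$, and Theorem 2 gives (c). □

Theorem 3 is proved in the Appendix.

**6. Application to sharp adaptive estimation.** Oracle inequalities are the usual route to sharp minimax adaptation. We now reverse this implication.

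Let $\mathcal A$ be a set of nonzero sequences $a\in[0,\infty)^n$, and consider the ellipsoids $\Theta(a,Q)=\{\theta:\sum a_i^2\theta_i^2\le Q\}$, $Q>0$. The minimax risk on $\Theta(a,Q)$ is at most Pinsker's bound

$$P(a,Q)=\min_{t>0}\Big\{t^2Q+\sum_i\sigma_i^2(1-ta_i)_+^2\Big\}.$$

Any estimator that is sharp minimax, uniformly in $a$ and $Q$, therefore satisfies

$$\sup_{\theta\in\Theta(a,Q)}\mathbf E_\theta\|\hat\theta-\theta\|^2\le(1+o(1))P(a,Q)\quad\text{uniformly in }a\in\mathcal A,\ Q>0.\tag{13}$$

Let $\Lambda$ be the closure of the set of Pinsker filters $(1-ta)_+$, with $a\in\mathcal A$ and $t>0$.

THEOREM 4. *Let this $\Lambda$ be convex and satisfy Assumptions* 1 *and* 2. *Then some estimator satisfies* (13) *if and only if* (b) *holds. In that case the estimator* (5) *satisfies both* (13) *and the oracle inequality* (3).

PROOF. Suppose that (13) holds. Let $\lambda=(1-ta)_+$, and let $\theta$ vanish wherever $\lambda$ does. For $Q=\sum a_i^2\theta_i^2$, or $Q\downarrow0$ if this sum is zero,

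$$P(a,Q)\le t^2Q+\sum\sigma_i^2\lambda_i^2=R[\lambda,\theta].$$

This is the hypothesis of Theorem 1, and it passes to the closure. Hence (b) holds.

Conversely, at the optimal $t$ we have $t^2Q=\sum\sigma_i^2\lambda_i(1-\lambda_i)$. Thus $R[\lambda,\theta]\le P(a,Q)=D(\lambda)$ on $\Theta(a,Q)$, and (c) gives (13). Since $\Lambda$ is stable under the maps $\varphi$, Remark 1 gives (3). □

We finally determine how far sharp anisotropic adaptation extends in the dimension. Index the coefficients by $x\in\{0,\dots,n\}^d$ and let $\sigma_x\equiv\varepsilon$. Let $\mathcal A$ consist of all nonzero arrays that are nondecreasing in each coordinate. This includes the anisotropic Sobolev and mixed smoothness classes. Let $k_0\to\infty$ with $k_0\le n$.

THEOREM 5. *There is an estimator whose risk on $\Theta(a,Q)$ is at most $(1+o(1))P(a,Q)+o(k_0\varepsilon^2)$, uniformly in $a$ and $Q$, if and only if $d=o(\log k_0)$. In that case* (5) *is such an estimator.*

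If $k_0$ is a power of $1/\varepsilon$, the condition reads $d=o(\log(1/\varepsilon))$.

PROOF. Adjoin $k_0$ coordinates on which $a=0$. They add $k_0\varepsilon^2$ to $P(a,Q)$ and do not affect the selection in (5), so Theorem 4 applies. On the original coordinates $\Lambda$ is the convex hull of the indicators of downward closed sets. Let $p_d(j)$ count such sets with at most $j$ points. By Proposition 1 the condition is

$$\sup_j\frac{\log p_d(j)}{j+k_0}\to0.\tag{14}$$

Precise estimates of these partition numbers are given by Oganesyan (2023). The following elementary ones suffice.

Let $S\subset\{0,1,\dots\}^d$ be downward closed with $|S|\le j$, and consider the minimal elements $x$ of its complement. Each has $|x|_1$ points of $S$ directly below it along the coordinate lines, and each line contains at most one such $x$. So $\sum_x|x|_1\le dj$. For an integer $L\ge1$, splitting according to whether $|x|_1>Ld$ shows that there are at most $b=j/L+(e(L+1))^d$ minimal elements.

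Explore the lattice in order of increasing $|x|_1$, asking whether $x\in S$ only when all its lower neighbors are in $S$. The answers determine $S$. At most $j$ are positive and at most $b$ are negative, so $\log p_d(j)\le b\log(e(j+b)/b)$. If $d=o(\log k_0)$, then eventually $b\le(j+k_0)/L$ for each fixed $L$, and (14) follows.

Conversely, let $r\le k_0$ be the least integer with $j=\binom{r+d}d\ge k_0$. Then $((r-1+d)/d)^d\le k_0$. The set $\{|x|_1\le r\}$ has $j$ points, and any subset of its $jd/(r+d)$ maximal points can be removed. Hence the supremum in (14) is at least $c/(1+k_0^{1/d})$. □

## APPENDIX

PROOF OF THEOREM 3.

*The family.* Let $L\ge2$ be an integer and $A=4^{L^3}$. We build a tree whose root has $L$ children. A node $u$ of depth $j\in\{1,\dots,L\}$ carries its own block $I_u$ of $k_j=2^jAn_j$ coordinates, where $n_j$ is the number of nodes of depth $j$. It has one child for each subset of $I_u$. The nodes of depth $L+1$ are leaves. Note that $\sum_u1/|I_u|\le1/A$.

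Add a block $I_*$ of $A$ coordinates and one further coordinate $i_0$. Assign the nominal variance $1/|I_u|$ on $I_u$, $L/A$ on $I_*$, and $L$ at $i_0$.

As $\varepsilon\to0$, the number of $i$ with $\sigma_i^2$ in a given open subinterval of $(0,\infty)$ tends to infinity. So, if $L\to\infty$ slowly enough, all these coordinates can be placed in the model with variances between $1-o(1)$ and 1 times the nominal ones.

A path from the root to a leaf selects a subset of each block it visits. Let $\Lambda$ be the convex hull of the indicator of $\{i_0\}\cup I_*$ and, for each path, the indicator of the union of $\{i_0\}$ with the selected subsets. Then $D\le2L$ and $R\ge(1-o(1))L$ on $\Lambda$.

*The oracle can be mimicked.* By adding independent noise we may assume that the variances are the nominal ones, at the cost of a factor $1+o(1)$.

Call $u$ *lit* if $\|X_{I_u}\|^2>1+2L^{-2}$, and *marked* if it or one of its descendants is lit. If $u$ has at most $L^3$ marked children, partition $I_u$ into the atoms generated by the corresponding subsets. Otherwise leave $I_u$ whole. Apply the James–Stein estimator on each piece and on $I_*$, using the data themselves on pieces of size at most two. Use $X_{i_0}$ at $i_0$, and zero elsewhere.

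With noise variance $\sigma^2$, the James–Stein risk exceeds that of the best constant weight by at most $2\sigma^2$ [Donoho and Johnstone (1995)]. The partition of $I_u$ depends only on deeper blocks, so it is independent of $X_{I_u}$. Let $R_u^*$ be the least risk on $I_u$ of a filter constant on the pieces. Our risk on $I_u$ is then at most $\mathbf ER_u^*$ plus a remainder. These remainders, together with the one for $I_*$, total $O(1)$. Also $R_u^*\le\min(1,b_u)$, where $b_u=\|\theta_{I_u}\|^2$.

Fix $\lambda\in\Lambda$ and put $R=R[\lambda,\theta]\ge L$. Let $R_u$ be its risk on $I_u$, and $w_u$ the total weight of the paths through $u$. If $w_u\le1/L$, then $R_u^*\le b_u\le(1-1/L)^{-2}R_u$. There are at most $L^2$ other nodes, which we call *heavy*.

The variance of $\|X_{I_u}\|^2$ is $(2+4b_u)/|I_u|$. By Chebyshev's inequality, outside an event of probability $CL^4/A$, all lit nodes have $b_u>L^{-2}$ and all unlit ones have $b_u<3L^{-2}$. The exceptional event costs $O(1)$ on the heavy nodes. Outside it there are three cases.

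1. The unlit heavy nodes contribute at most 3 in total.

2. Let $u$ be lit, with at most $L^3$ marked children, and let $\ell_u$ be the weight passing to its unmarked children. The part of $\lambda$ due to marked children, plus the constant $\ell_u$, is constant on the pieces. It lies between $\lambda$ and $\min(1,\lambda+\ell_u)$, so $R_u^*\le R_u+2\ell_u$. A path leaves a lit node through an unmarked child at most once. Hence these $\ell_u$ sum to at most 1.

3. The leaves of the subtree of marked nodes are lit, and there are at most $L^2+4L^2R$ lit nodes. So at most $5R/L$ nodes have more than $L^3$ marked children. Each contributes at most 1.

The total risk is therefore at most $(1+C/L)R+C\le(1+C/L)R$, which proves (3).

*The rule* (5) *fails.* Let $\theta_i^2=0.4\sigma_i^2$ on $I_*$ and $\theta_i=0$ elsewhere. Giving weight $2/7$ to $I_*$ and the rest to a path of empty subsets shows that $\min_\Lambda R[\lambda,\theta]\le9L/7$.

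A coordinate with weight $x$ contributes $-f(x)(X_i^2-\sigma_i^2)+p(x)\sigma_i^2$ to the criterion, where $f=2\varphi-\varphi^2$ and $p(x)=\varphi(x)^2+\eta x$. For all $\eta\le1/2$, the function $f$ is nondecreasing with $f(x)\le2x$, and $p$ is 5-Lipschitz with $p(x)\ge x^2/4$.

Let $\omega_u=\{i\in I_u:\xi_i^2>1\}$. We have $\mathbf E(\xi_i^2-1)_+>0.48$ and $\mathbf P(\xi_i^2>1)<0.32$. By Chebyshev's inequality, with probability $1-O(1/A)$ the following hold for all $u$:

$$\sum_{I_*}(X_i^2-\sigma_i^2)\le0.41L,\qquad\sum_{I_u}X_i^2\le2,$$

$$\sum_{\omega_u}(X_i^2-\sigma_i^2)\ge0.41,\qquad\sum_{\omega_u}\sigma_i^2\le0.4.$$

On this event, let $w$ be the weight of $\lambda^*$ on $I_*$. Some child of the root carries a weight $w'\le1/L$. Move both weights onto the path that starts at this child and always selects $\omega_u$. The criterion changes by at most

$$L\big[0.41f(w)-0.99p(w)+4w'-0.41f(w+w')+0.4p(w+w')\big]\le L\big[6w'-0.59p(w)\big].$$

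Since $\lambda^*$ is a minimizer, $w^2\le41/L$. The loss on $I_*$ is then at least $(0.4-o(1))L$, and the risk at $i_0$ is $(1-o(1))L$. The ratio to the oracle risk is at least $(7/5)/(9/7)-o(1)=49/45-o(1)$, uniformly in $\eta$. □
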